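# Stable Ptychography of Nonvanishing Signals Takes Θ(d log log d) Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case noise robustness of ptychographic phase retrieval for vectors $x\in\mathbb C^d$ whose entries have moduli between two positive constants. Iwen, Merhi and Perlmutter showed that $O(d)$ measurements cannot be uniformly stable on this class when the probes are small. We ask whether large probes remove the obstruction, as large unstructured masks do. They do not. For arbitrary probes of length $\delta$ that expose each entry at most $R$ times, the condition number is at least $c(\log\delta)^{c/R}$, even on pure phase objects. Conversely, we construct $O(\log\log\delta)$ probes which, at 50% overlap, attain the best possible order of the condition number. Thus order $d\log\log d$ ptychographic measurements are necessary, and for dyadic $d$ sufficient, for dimension-free stability. Likewise, order $\log\log d$ coded diffraction patterns are necessary and sufficient on this class.

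## 1. Introduction and Statement of Results

In *ptychographic phase retrieval*, overlapping portions of a specimen $x\in\mathbb C^d$ are illuminated by known probes, and $x$ is to be recovered from the moduli of the resulting diffraction patterns. Write $[n]:=\{0,\dots,n-1\}$ and $e(t):=e^{2\pi it}$, and extend $x$ periodically to $\mathbb Z$. Let $w_1,\dots,w_J:\mathbb Z\to\mathbb C$ be probes, not all zero, supported in $[\delta]$, where $\delta\le d/4$. Let the scan step $a<\delta$ divide $d$, put $L:=d/a$, and let the detector have $M\ge\delta$ pixels. The measurement map $Z$ has coordinates

$$Z_{j,\omega,\ell}(x):=\frac1{\sqrt M}\Big|\sum_{n\in[\delta]}w_j(n)\,x(n+\ell a)\,e(-\omega n/M)\Big|,\qquad 1\le j\le J,\ \ \omega\in[M],\ \ \ell\in[L].\tag{1.1}$$

These are the local correlation measurements of Iwen, Merhi and Perlmutter [14], with the $K:=JM$ modulated probes as masks. In total $KL$ numbers are recorded, and each entry of $x$ is exposed at most
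$$R:=J\lceil\delta/a\rceil$$
times.

The map $Z$ sees neither a global phase nor the relative phase of two pieces separated by long runs of zeros. Following [14], we therefore use the metric $D_2(x,x'):=\min_{|\lambda|=1}\|x'-\lambda x\|$ and the class
$$\mathcal C_{p,q}:=\{x:\ p\le|x(n)|\le q\text{ for all }n\},\qquad 0<p\le q.$$
By Parseval's identity, the linear map underlying $Z$ has norm
$$\Lambda:=\max_n\Big(\sum_{j}\sum_{\ell\in\mathbb Z}|w_j(n-\ell a)|^2\Big)^{1/2}.$$
We measure stability by the condition number
$$\kappa_{p,q}:=\Lambda\,\sup\Big\{\frac{D_2(x,x')}{\|Z(x)-Z(x')\|}:\ x,x'\in\mathcal C_{p,q},\ D_2(x,x')>0\Big\}\in[1,\infty].$$
The supremum is a lower bound for the Lipschitz constant of every reconstruction map, and the factor $\Lambda$ makes the definition invariant under rescaling of the probes.

The ideal described in [14] is a bounded Lipschitz constant from $KL=O(d)$ measurements, and it is ruled out there for small $\delta$. For probes of constant modulus, the bound of [14] reads $\kappa_{p,q}\ge c\,q\sqrt d/(p\delta)$, which gives no growth once $\delta\ge\sqrt d$. In fact, unstructured masks of length $d/4$ do attain the ideal (Remark 1). We ask whether diffraction patterns can attain it when the probes may be large and freely designed, and if not, how many measurements they need.

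### 1.1. Related Work and Implications

Robust algorithms for local measurements were developed in [16, 15] and extended to larger scan steps in [18]. Cheng, Daubechies, Dym and Lu [7] showed that, given a stable frame at one scan position, the global constant grows linearly in $L$, and that this rate is optimal. The lower bounds in [14] and [7] both come from the difficulty of passing phase information between distant scan positions, and neither grows when $d/\delta$ is bounded. The obstruction found here lies within a single scan position.

For uniqueness, a fixed overlap ratio is enough. Chen and Fannjiang [6] proved this for a fixed two-dimensional object and a random probe. Our first theorem shows that, in the model (1.1), no fixed overlap ratio and no fixed number of probes is enough for uniform stability.

A single scan position is the coded diffraction model. There, a fixed signal in $\mathbb C^n$ can be recovered from $O(\log^4n)$ random masks [5]. This was improved to $O(\log^2n)$ in [11] and recently to $O(\log n)$ by Huang and Li [13]. Stability with $O(\log n)$ masks, for a fixed signal and with a polylogarithmic loss, is proved in [4]. The lower bounds of order $\log n$ in [11, 13] concern the random erasure ensemble, for which they hold even at a constant signal [13]. Our lower bound holds for all masks, and our construction uses exponentially fewer masks than these results, uniformly over $\mathcal C_{p,q}$.

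The closest earlier construction is that of Bandeira, Chen and Mixon [2], who adapted the polarization method of [1] to obtain injectivity from $O(\log n)$ masks. We borrow their idea of linking frequencies by modulations drawn from a set of small Fourier bias.

### 1.2. Main Results

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

**Theorem 1.** *For all probes, all $d,\delta,a,M$ as above, and all $0<p\le q$,*
$$\kappa_{p,q}\ge c\,(\log\delta)^{c/R}.$$

**Theorem 2.** *Let $\delta\ge4$ be a power of two, $a=\delta/2$ and $M=\delta$. There are $J\le C\log\log\delta$ probes, depending only on $\delta$, with $\Lambda\le\sqrt2$ and the following property. For every multiple $d\ge4\delta$ of $a$, all $0<p\le q$, all $x\in\mathcal C_{p,q}$ and all $x'\in\mathbb C^d$,*
$$D_2(x,x')\le C\,\frac{qd}{p\delta}\,\|Z(x)-Z(x')\|.$$
*In particular, $\kappa_{p,q}\le Cqd/(p\delta)$.*

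For $\delta\le d/16$, no number of probes can improve the order $qd/(p\delta)$; see (3.1). When $d/\delta$ and $q/p$ are bounded, the two theorems show that the number of exposures per entry needed for a bounded condition number has order exactly $\log\log\delta$.

The examples in [14] change the sign of a signal on a long interval. To prove Theorem 1 we change it instead on a *Hilbert cube*, a set of the form $n_0+\{0,h_1\}+\dots+\{0,h_k\}$, on which all probes are nearly constant. Such cubes exist with $k$ of order $\log\log\delta$, and their spectra concentrate on a fraction $e^{-ck}$ of the frequencies. Once $k\gg R$, the rest of the signal can be chosen to hide the sign change at those frequencies.

For Theorem 2 we split the signal into polylogarithmically many residue classes. We arrange that only a tiny fraction of the classes can concentrate on any given small set of frequencies, while the other classes supply a reference wave that cannot be cancelled there.

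## 2. The Proofs of Theorem 1 and Theorem 2

We write $\|\cdot\|$ for Euclidean norms and operator norms. The modulus of a vector is taken entrywise. The *density* of a subset of a finite set is its relative size.

### 2.1. The Lower Bound

*Proof of Theorem 1.* Since $\mathcal C_{q,q}\subset\mathcal C_{p,q}$, we may assume by scaling that $p=q=1$ and $\Lambda=1$. Let $C_0$ be a large universal constant and put
$$\eta:=(\log\delta)^{-1/(C_0R)},\qquad\alpha:=\eta^{4R},\qquad\epsilon:=\alpha^6.$$
We will show that $\kappa_{1,1}\ge c\eta^{-1/3}$. As $\kappa_{1,1}\ge1$, we may assume $\eta\le1/3$. Then $\alpha\le\min\{1/81,\,1/R,\,\eta\}$, and since $a\ge\delta/R$,
$$\log a\ge\alpha^{-C_0/4}-\log(1/\alpha).\tag{2.1}$$

Our two signals will differ only on $[a]$. The exposures meeting $[a]$ are the $R$ pairs $(j,\ell)$ with $-\lceil\delta/a\rceil<\ell\le0$. Together they cover an interval $I$ of fewer than $2\delta$ integers. Let $W(n):=(w_j(n-\ell a))_{j,\ell}\in\mathbb C^R$. Then $\|W(n)\|\le1$, and each component of $W$ is supported in $\delta$ consecutive integers.

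**Step 1: A symmetric set on which $W$ is nearly constant.** The unit ball of $\mathbb C^R$ has an $\eta$-net of size at most $(3/\eta)^{2R}\le1/\alpha$. Hence there are $W^0$ with $\|W^0\|\le1$ and $A\subset[a]$ with $|A|\ge\alpha a$ such that $\|W-W^0\|\le\eta$ on $A$. There are at least $|A|^2/4$ pairs $n<n'$ in $A$, and fewer than $2a$ possible sums. So for some integer $s$ the set
$$B_0:=\{n\in A:\ s-n\in A,\ n<s/2\}$$
has at least $\alpha^2a/8$ elements. Put $B:=B_0\cup(s-B_0)$.

For finitely supported $f$ let
$$\tilde f(\theta):=\sum_nf(n)\,e(-(n-s/2)\theta).$$
Let $\mathbb E_\theta$ be the average over the grid $\{\omega/M:\omega\in[M]\}$, and let $\mathbb E'_\theta$ be the corresponding average with $M':=\min\{M,2\delta\}$ in place of $M$. If $x^+$ and $x^-$ agree off $[a]$ modulo $d$, then
$$\|Z(x^+)-Z(x^-)\|^2=\mathbb E_\theta\big\||\widetilde{Wx^+}|-|\widetilde{Wx^-}|\big\|^2.\tag{2.2}$$

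**Step 2: A cube with concentrated spectrum.** Let $k$ be the least integer with $\sqrt2(31/32)^k\le\epsilon^{3/2}$. Then $2^k\le\alpha^{-C}$, so for large $C_0$ inequality (2.1) gives
$$4a(\alpha^2/32)^{2^k}\ge8\cdot5^k.\tag{2.3}$$
We follow the proof of Szemerédi's cube lemma [20], avoiding a few differences. Given $h_1,\dots,h_{i-1}$ and $B_{i-1}$, call an integer $0<h<a$ *forbidden* if $h$ or $2h$ is congruent modulo $M'$ to $\sum_{l<i}\nu_lh_l$ for some integers $|\nu_l|\le2$. At most $3\cdot5^{i-1}\le5^k$ values are forbidden.

If $|B_{i-1}|\ge8\cdot5^k$, then at least $|B_{i-1}|^2/4$ pairs $n<n'$ in $B_{i-1}$ have a difference that is not forbidden. Thus, for some $h_i$ that is not forbidden, the set $B_i:=B_{i-1}\cap(B_{i-1}-h_i)$ satisfies $|B_i|\ge|B_{i-1}|^2/(4a)$. Inductively $|B_i|\ge4a(\alpha^2/32)^{2^i}$, so by (2.3) the process runs for $k$ steps.

Choose $n_0\in B_k$ and put
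$$Q_0:=n_0+\{0,h_1\}+\dots+\{0,h_k\}\subset B_0,\qquad Q:=Q_0\cup(s-Q_0),\qquad H:=\widetilde{1_Q}.$$
The $2^k$ sums are distinct, so $|Q|=2^{k+1}$. The function $H=2\operatorname{Re}\widetilde{1_{Q_0}}$ is real, and $\mathbb E_\theta H^2=|Q|$. The inequality $\sqrt{1+t}\le1+t/2-t^2/16$ on $[-1,1]$ gives
$$|H(\theta)|\le\sqrt{2|Q|}\,\prod_{i=1}^k\Big(1+\tfrac12\cos(2\pi h_i\theta)-\tfrac1{16}\cos^2(2\pi h_i\theta)\Big).$$
Each factor has degree two in $e(\pm h_i\theta)$ and constant term $31/32$. No nontrivial combination $\sum\nu_ih_i$ with $|\nu_i|\le2$ vanishes modulo $M'$. Therefore
$$\mathbb E'_\theta|H|\le\sqrt{2|Q|}\,(31/32)^k\le\epsilon^{3/2}\sqrt{|Q|}.$$
By Markov's inequality, the set $E$ of points of the $M'$-grid where $H^2>\epsilon|Q|$ has at most $2\epsilon\delta$ elements.

**Step 3: The entries outside $B$.** For $y:I\setminus B\to\mathbb C$ let
$$\mathcal Q(y):=|Q|^{-1}\,\mathbb E_\theta\big[H^2\|\widetilde{Wy}\|^2\big].$$
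The integrand is a trigonometric polynomial of degree less than $2\delta$, so $\mathbb E_\theta$ may be replaced by $\mathbb E'_\theta$.

We use a standard rounding argument (cf. [3]). Let $y^0$ be an extreme point of the nonempty compact convex set $\{y:\|y\|_\infty\le1,\ \widetilde{Wy}=0\text{ on }E\}$. There are $R|E|$ complex linear constraints, so at most $R|E|$ entries of $y^0$ have modulus less than one. By the definition of $E$ and Parseval's identity, $\mathcal Q(y^0)\le2\epsilon\delta$.

Replace the entries of modulus less than one by independent unimodular random variables with the same means. The diagonal coefficients of $\mathcal Q$ are $\|W(n)\|^2\le1$, so the expected value of $\mathcal Q$ increases by at most $R|E|$. Hence some unimodular $y$ satisfies
$$\mathcal Q(y)\le4R\epsilon\delta\le4R^2\alpha^6a\le64\eta^2b,\qquad\text{where }b:=|B_0\setminus Q_0|.\tag{2.4}$$
Here we used $b\ge\alpha^2a/16$, which follows from (2.3). By (2.1) we also have $b\ge\eta^{-2}$.

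**Step 4: The two signals.** Let $u(n)$, $n\in B_0\setminus Q_0$, be independent and uniform on the unit circle, and set $u(s-n):=\overline{u(n)}$. This is the classical twin image symmetry (cf. [9]), and it makes $G:=\tilde u$ real. Extend $y$ and $u$ by zero, and define
$$x^\pm:=y+u\pm i1_Q\quad\text{on }I,$$
with all remaining entries equal to $1$. Then $x^\pm\in\mathcal C_{1,1}$. Since $|Q|\le d/2$,
$$D_2(x^+,x^-)^2=2d-2(d-2|Q|)=4|Q|.$$
Moreover,
$$\widetilde{Wx^\pm}=W^0(G\pm iH)+\rho\pm\rho',\qquad\rho:=\widetilde{Wy}+\widetilde{(W-W^0)u},\qquad\rho':=i\,\widetilde{(W-W^0)1_Q},$$
and $\mathbb E_\theta\|\rho'\|^2\le\eta^2|Q|$.

For complex $\zeta,r$ and real $G\ne0$ and $H$, we have
$$\big||\zeta(G+iH)+r|-|\zeta(G-iH)+r|\big|\le|H|\min\{2|\zeta|,\ 4|r|/|G|\}.\tag{2.5}$$
The first bound is the triangle inequality, and it implies the second when $|r|\ge|\zeta G|/2$. Otherwise the two moduli have sum at least $|\zeta G|$, while their squares differ by at most $4|r\zeta H|$.

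Put $t:=\eta^{2/3}$. Applying (2.5) to each component in (2.2) gives
$$\|Z(x^+)-Z(x^-)\|^2\le C\eta^2|Q|+C\,\mathbb E_\theta\Big[H^2\Big(1_{\{|G|\le t\sqrt b\}}+\frac{\|\rho\|^2}{t^2b}\Big)\Big].$$
For each $\theta$, $G(\theta)$ is a sum of $b$ independent copies of $2\cos\phi$ with $\phi$ uniform. By the Berry–Esseen theorem,
$$\mathbb P(|G(\theta)|\le t\sqrt b)\le C(t+b^{-1/2})\le Ct.$$
The $2b$ variables $u(n)$ are centered and orthonormal, so $\mathbb E_u\|\rho\|^2\le\|\widetilde{Wy}\|^2+2\eta^2b$. Together with (2.4), this yields
$$\mathbb E_u\|Z(x^+)-Z(x^-)\|^2\le C|Q|(\eta^2+t+\eta^2/t^2)\le C\eta^{2/3}|Q|.$$
Some choice of $u$ therefore gives $\kappa_{1,1}\ge c\eta^{-1/3}$. $\square$

### 2.2. Synchronizing Phases Across Frequencies

For $f:\mathbb Z_n\to\mathbb C^h$ let $\hat f(\theta):=n^{-1/2}\sum_jf(j)e(-j\theta/n)$, $\theta\in\mathbb Z_n$. The proof of Theorem 2 uses three known facts.

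**(F1)** For every $h$ there is a matrix $G$ with $h$ columns, at most $Ch$ rows and $\|G\|\le1$ such that $D_2(u,u')\le C\||Gu|-|Gu'|\|$ on $\mathbb C^h$. A normalized complex Gaussian matrix has this property with high probability [22, Section 4].

**(F2)** For every $k$ there is a linear isometry $U:\mathbb C^k\to\mathbb C^{2k}$ with $\|Uu\|_1\ge c\sqrt k\|u\|$. This is Kashin's theorem [17], applied to real and imaginary parts. By Cauchy–Schwarz, there is then a universal $c_1\in(0,1)$ such that deleting at most $c_1k$ entries of $Uu$ leaves norm at least $c_1\|u\|$.

**(F3)** For large even $m$ there is $\Omega\subset\mathbb Z_m$ such that $\frac14\|u\|^2\le\|1_\Omega u\|^2\le\frac34\|u\|^2$ whenever $\hat u$ has at most $cm/\log^4m$ nonzero entries [19, Theorem 3.4]. By duality, if $y$ is supported in $\Omega$ or in $\Omega^c$, then
$$\|1_{E^c}\hat y\|\ge\tfrac12\|y\|\qquad\text{whenever }|E|\le cm/\log^4m.\tag{2.6}$$

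We also note that, for every $\lambda\in\mathbb C$,
$$D_2(x,x')\le2\|x'-\lambda x\|+\big|\|x\|-\|x'\|\big|.\tag{2.7}$$
Indeed, moving $\lambda$ to the unit circle costs $\big||\lambda|-1\big|\,\|x\|$, which is at most $\|x'-\lambda x\|+\big|\|x\|-\|x'\|\big|$.

The first lemma combines a composition of samplers (see [10]) with a median argument.

**Lemma 3.** *Let $n\ge2$, $0<\epsilon\le1/2$ and $N\ge C\epsilon^{-3}\log n$. There are $D\le C\log(1/\epsilon)$ and shifts $\beta_{z,s}\in\mathbb Z_n$, for $z\in[N]$ and $s\in[D]$, with the following property. For every $\Phi:\mathbb Z_n\to\mathbb C$ there are $\lambda\in\mathbb C$ and a set $\mathcal B\subset[N]\times\mathbb Z_n$ of density at most $\epsilon$ such that*
$$\|X'-\lambda X\|^2\le\frac{64}D\sum_s\|X'-\Phi(\theta+\beta_{z,s})X\|^2$$
*for all $(z,\theta)\notin\mathcal B$ and all vectors $X,X'$ of a common dimension.*

*Proof.* By Hoeffding's inequality there are $T\le C\epsilon^{-1}\log n$ elements $g_i\in\mathbb Z_n$, $i\in[T]$, with $|T^{-1}\sum_ie(g_ij/n)|^2\le\epsilon/512$ for all $j\ne0$. Let $F\subset\mathbb Z_n$ have density at least $1/2$, and put $F_\theta:=\{i:\theta+g_i\in F\}$. By Parseval's identity, the mean of $(|F_\theta|/T-|F|/n)^2$ over $\theta$ is at most $\epsilon/512$. Hence $|F_\theta|\ge3T/8$ outside a set of $\theta$ of density at most $\epsilon/8$.

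Let $D:=\lceil32\log(16/\epsilon)\rceil$ and choose $i_{z,s}\in[T]$ independently and uniformly. Say that $z$ *misses* a subset of $[T]$ if fewer than $D/4$ of the $i_{z,s}$ lie in it. A given $z$ misses a given set of density at least $3/8$ with probability at most $e^{-D/32}\le\epsilon/16$. So more than $\epsilon N/8$ values of $z$ miss it with probability at most $e^{-N\epsilon^2/128}<2^{-T}$. Fix a choice for which this happens for no such set, and put $\beta_{z,s}:=g_{i_{z,s}}$. Then, for each $F$ of density at least $1/2$, all pairs $(z,\theta)$ outside a set of density at most $\epsilon/4$ have $\theta+\beta_{z,s}\in F$ for at least $D/4$ values of $s$.

Let $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ be medians of $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$. The four sets $\{\pm\operatorname{Re}(\Phi-\lambda)\ge0\}$ and $\{\pm\operatorname{Im}(\Phi-\lambda)\ge0\}$ have density at least $1/2$. Let $\mathcal B$ be the union of their exceptional sets.

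Fix $(z,\theta)\notin\mathcal B$ and put $r^2:=D^{-1}\sum_s\|X'-\Phi(\theta+\beta_{z,s})X\|^2$. Each of the four sets contains a point at which $\Phi$ takes a value $\phi_i$ with $\|X'-\phi_iX\|\le2r$. Thus $|\phi_i-\phi_1|\,\|X\|\le4r$. The number $\lambda$ lies in the smallest axis-parallel rectangle containing $\phi_1,\dots,\phi_4$, so $|\lambda-\phi_1|\,\|X\|\le4\sqrt2\,r$. Therefore $\|X'-\lambda X\|\le8r$. $\square$

We will use the lemma twice, in the following way. For a family of functions $f_z:\mathbb Z_n\to\mathbb C^h$, $z\in[N]$, define
$$f^\sharp(j):=\big(D^{-1/2}e(\beta_{z,s}j/n)f_z(j)\big)_{z,s}\in\mathbb C^{NDh}.$$
The map $f\mapsto f^\sharp$ is an isometry. For two such families put
$$\Delta^2:=\sum_\theta D_2\big(\widehat{f^\sharp}(\theta),\widehat{f'^\sharp}(\theta)\big)^2,\qquad\text{so that}\quad\big|\|f\|-\|f'\|\big|\le\Delta.\tag{2.8}$$
Let $\Phi(\theta)$ be a unimodular number attaining the $\theta$-th distance. Since modulation shifts the Fourier transform,
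$$\Delta^2=\sum_z\Delta_z^2,\qquad\text{where }\Delta_z^2:=\frac1D\sum_s\big\|\hat f'_z-\Phi(\cdot+\beta_{z,s})\hat f_z\big\|^2.\tag{2.9}$$
Lemma 3 then provides $\lambda$ and $\mathcal B$ such that, for every $z$,
$$\sum_{\theta:\,(z,\theta)\notin\mathcal B}\|\hat f'_z(\theta)-\lambda\hat f_z(\theta)\|^2\le64\Delta_z^2.\tag{2.10}$$

### 2.3. Masks for Short Vector-Valued Signals

We next treat signals $v:\mathbb Z_N\to\mathbb C^h$. For matrices $B_z$ we write $(Bv)(z):=B_zv(z)$. In our application both $h$ and $\log N$ have order $\log\log\delta$, so it is essential that the bounds below involve their sum, with no further loss.

Relatives of the next lemma appear in [21] and, with polylogarithmically many masks, in [8]. Its proof uses the $p$-norm update rule from online learning [12] as a compression scheme.

**Lemma 4.** *Let $\epsilon_0:=2^{-40}$, $N\ge2$ and $k\ge C(h+\log N)$. There are linear isometries $B_z:\mathbb C^h\to\mathbb C^k$, $z\in\mathbb Z_N$, such that $\|1_E\widehat{Bv}\|\le\frac12\|v\|$ for all $v$ and all $E\subset\mathbb Z_N$ of density at most $\epsilon_0$.*

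*Proof.* Put $\tau:=1/64$ and $\eta:=\tau/16=\epsilon_0^{1/4}$. For $F:\mathbb Z_N\to\mathbb C^k$ write $F(t)=\sum_zF_z\,e(-zt/N)$ and $\|F\|_{L^r}:=(\mathbb E_t\|F(t)\|^r)^{1/r}$. By duality and Hölder's inequality, it suffices to arrange that
$$\sum_z\|B_z^*y_z\|^2\le\tfrac14\qquad\text{whenever }\|y\|_{L^2}=1\text{ and }\|y\|_{L^{4/3}}\le\eta.\tag{2.11}$$

*A codebook.* Split the $k$ coordinates into $1000$ nearly equal blocks, and let $\mathcal U$ be a union of $1$-nets of the unit spheres of the blocks. We may take $|\mathcal U|\le1000\cdot9^{\lceil k/1000\rceil}\le Ce^{k/200}$. By considering the block of largest norm, we see that every $\rho\in\mathbb C^k$ has $\operatorname{Re}\langle\rho,u\rangle\ge\tau\|\rho\|$ for some $u\in\mathcal U$. Let $\mathcal G$ consist of $0$ and all $\mu u$, where $u\in\mathcal U$ and $\mu\in[\tau\eta/(6\sqrt N),1]$ is an integer power of two. Then $|\mathcal G|\le CNe^{k/200}$.

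*Predicting the coefficients of $y$.* Put $F^\dagger(t):=\|F(t)\|^2F(t)/\|F\|_{L^4}^2$, with $0^\dagger:=0$. The function $s\mapsto\|F+sH\|_{L^4}^2$ has second derivative at most $6\|H\|_{L^4}^2$, which gives the standard smoothness inequality
$$\|F+H\|_{L^4}^2\le\|F\|_{L^4}^2+2\operatorname{Re}\mathbb E_t\langle F^\dagger,H\rangle+3\|H\|_{L^4}^2.\tag{2.12}$$

Given $y$ as in (2.11), list $\mathbb Z_N$ as $z_1,\dots,z_N$ so that $\|y_{z_i}\|$ is nonincreasing. Starting from $F^1:=0$, define
$$\xi_i:=\big((F^i)^\dagger\big)_{z_i},\qquad\rho_i:=y_{z_i}-\xi_i,\qquad F^{i+1}(t):=F^i(t)+g_i\,e(-z_it/N).$$
Here $g_i:=0$ if $\|\rho_i\|\le\eta/\sqrt N$. Otherwise $g_i:=\mu u$, where $u\in\mathcal U$ satisfies $\operatorname{Re}\langle\rho_i,u\rangle\ge\tau\|\rho_i\|$ and $\mu$ is the power of two in $(\tau\|\rho_i\|/6,\ \tau\|\rho_i\|/3]$.

The quantity
$$\Gamma_i:=2\operatorname{Re}\mathbb E_t\langle y,F^i\rangle-\|F^i\|_{L^4}^2$$
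starts at zero and, by Hölder's inequality, never exceeds $\eta^2$. When $g_i\ne0$, (2.12) gives
$$\Gamma_{i+1}-\Gamma_i\ge2\operatorname{Re}\langle\rho_i,g_i\rangle-3\|g_i\|^2\ge\tau^2\|\rho_i\|^2/6.$$
Consequently
$$\sum_i\|\rho_i\|^2\le6\eta^2/\tau^2+\eta^2<1/36.\tag{2.13}$$
In particular every $g_i$ belongs to $\mathcal G$.

Let $\xi_i^\circ:=\xi_i/\|\xi_i\|$, or $0$ if $\xi_i=0$. The key point is that $\xi_1^\circ,\dots,\xi_i^\circ$ depend on $y$ only through the list $(z_1,g_1,\dots,z_{i-1},g_{i-1},z_i)$. There are at most $(N|\mathcal G|)^i$ such lists.

*Choosing the isometries.* Let the $B_z$ be independent and uniformly distributed. For a unit vector $\xi$, the variable $\|B_z^*\xi\|^2$ has a Beta$(h,k-h)$ law, whose $j$-th moment is at most $h(h+1)\cdots(h+j-1)/k^j$. Hence $\mathbb E\exp(\frac k2\|B_z^*\xi\|^2)\le2^h$. For a fixed list the $z_l$ are distinct, so
$$\mathbb P\Big(\sum_{l\le i}\|B_{z_l}^*\xi_l^\circ\|^2>\frac i{36}\Big)\le(2^he^{-k/72})^i.$$
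Our assumption on $k$ ensures $N|\mathcal G|\,2^he^{-k/72}\le1/3$. By a union bound over all $i$ and all lists, we can fix the $B_z$ so that
$$\sum_{l\le i}\|B_{z_l}^*\xi_l^\circ\|^2\le i/36\qquad\text{for every }y\text{ and every }i.$$

The weights $\|y_{z_i}\|^2$ are nonincreasing and sum to one. Summation by parts therefore gives $\sum_i\|y_{z_i}\|^2\|B_{z_i}^*\xi_i^\circ\|^2\le1/36$. Finally, $\big\|y_{z_i}-\|y_{z_i}\|\xi_i^\circ\big\|\le2\|\rho_i\|$. By (2.13), $(\sum_z\|B_z^*y_z\|^2)^{1/2}\le\frac16+\frac13$, which is (2.11). $\square$

**Lemma 5.** *For $N\ge2$ and $h\ge1$ there are $J\le C(h+\log N)$ and matrices $A_z\in\mathbb C^{J\times h}$ with $\|A_z\|\le1$ such that*
$$D_2(v,v')\le C\big\||\widehat{Av}|-|\widehat{Av'}|\big\|\qquad\text{for all }v,v':\mathbb Z_N\to\mathbb C^h.$$

*Proof.* Let $k:=\lceil C(h+\log N)\rceil$ with $C$ large. Take $B_z$ from Lemma 4 and $U$ from (F2). Regard $f:=UBv$ and $f':=UBv'$ as families of $2k$ scalar functions on $\mathbb Z_N$. Apply Lemma 3 with $(N,2k)$ in place of $(n,N)$ and with $\epsilon:=\epsilon_0c_1/2$, so that $D\le C$.

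We have $f^\sharp(z)=T_zv(z)$ for isometries $T_z:\mathbb C^h\to\mathbb C^{2kD}$. Put $A_z:=GT_z$, with $G$ from (F1). Since $\widehat{Av}=G\widehat{f^\sharp}$, the quantity in (2.8) satisfies
$$\Delta\le C\big\||\widehat{Av}|-|\widehat{Av'}|\big\|.$$

At all but at most $\epsilon_0N$ frequencies, $\mathcal B$ removes at most $c_1k$ of the $2k$ components. By (F2) and Lemma 4, the part of $\hat f'-\lambda\hat f$ outside $\mathcal B$ has norm at least $c\|v'-\lambda v\|$. So (2.10) gives $\|v'-\lambda v\|\le C\Delta$, and the claim follows from (2.7) and (2.8). $\square$

### 2.4. The Upper Bound

The following proposition constructs the probes and treats one scan position.

**Proposition 6.** *Let $\delta\ge4$ be a power of two. There are $J\le C\log\log\delta$ and $w:[\delta]\to\mathbb C^J$, with $\|w(n)\|\le1$ for all $n$, such that the following holds. Let $x,x'\in\mathbb C^\delta$ with $0<p\le|x(n)|\le q$ for all $n$, and put $\mathcal E:=\big\||\widehat{wx}|-|\widehat{wx'}|\big\|$. Then there are $\lambda\in\mathbb C$ and $P\subset[\delta]$ with $|P|\ge7\delta/8$ such that*
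$$\|1_P(x'-\lambda x)\|\le C\mathcal E,\qquad\|x'-\lambda x\|\le C\frac qp\,\mathcal E,\qquad\big|\|x\|-\|x'\|\big|\le C\mathcal E.\tag{2.14}$$

*Proof.* For $\delta$ below any fixed universal constant, this follows from Lemma 5 with $N=\delta$ and $h=1$. So let $\delta$ be large and put $\sigma:=(\log\delta)^{-5}$. Let $N$ and $H$ be the powers of two with
$$\sigma^{-16}\le N<2\sigma^{-16},\qquad16\sigma^{-2}\le H<32\sigma^{-2},$$
and let $m:=\delta/N$. Split $x$ into the classes $x_z(j):=x(z+Nj)$, where $z\in[N]$ and $j\in[m]$. Take $\Omega\subset\mathbb Z_m$ from (F3). Then (2.6) applies to all sets of density at most $\sigma$.

**Step 1: Reference sets.** We claim that there are sets $S_z\subset\mathbb Z_m$ with $|S_z|\ge\sigma^3m$ and the following property. If $E\subset\mathbb Z_m$ has density at least $\sigma$, then at least half of the $z\in[N]$ satisfy
$$\|1_{E-\beta}\,\hat y\|\ge\tfrac14\sqrt\sigma\,\|y\|\quad\text{for all }\beta\in\mathbb Z_m\text{ and all }y\text{ supported in }S_z\cap\Omega\text{ or in }S_z\setminus\Omega.\tag{2.15}$$

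Let $\gamma$ be a uniformly random odd residue modulo $m$, and let $j\ne0$. We first check that
$$\mathbb E\Big|\frac1H\sum_{s\in[H]}e(s\gamma j/m)\Big|^2\le\frac1H.$$
If $j$ has order at most $H$, its order divides $H$ and the sum vanishes. Otherwise $2sj\ne0$ for $0<|s|<H$, so all off-diagonal terms have mean zero. Since $N\ge CH^2\log m$, Hoeffding's inequality now gives odd residues $\gamma_z$ with
$$\frac1N\sum_z\Big|\frac1H\sum_{s\in[H]}e(s\gamma_zj/m)\Big|^2\le\frac2H\qquad\text{for all }j\ne0.$$
Put $S_z:=\{j:\operatorname{dist}(\gamma_zj/m,\mathbb Z)\le\sigma^3\}$. As $\gamma_z$ is invertible modulo $m$, we have $|S_z|\ge\sigma^3m$.

Let $E$ have density $\mu\ge\sigma$, and set $\varphi_z(\theta):=H^{-1}\sum_{s\in[H]}1_E(\theta-s\gamma_z)$. By Parseval's identity, the mean of $(\varphi_z(\theta)-\mu)^2$ over $(z,\theta)$ is at most $2\mu/H$. So the pairs with $\varphi_z(\theta)<\mu/2$ have density at most $8/(\mu H)\le\sigma/2$. For at least half of the $z$, therefore, $\varphi_z\ge\sigma/2$ outside a set of density at most $\sigma$. This property is unaffected by translating $E$, so it suffices to prove (2.15) for such $z$ with $\beta=0$.

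For $y$ as in (2.15), inequality (2.6) gives
$$\frac1H\sum_{s\in[H]}\|1_E\,\hat y(\cdot+s\gamma_z)\|^2=\sum_\theta\varphi_z(\theta)|\hat y(\theta)|^2\ge\frac\sigma8\|y\|^2.$$
On the other hand, $y$ is supported in $S_z$, so for $s\in[H]$,
$$\|\hat y(\cdot+s\gamma_z)-\hat y\|\le2\pi H\sigma^3\|y\|\le\tfrac1{10}\sqrt\sigma\,\|y\|.$$
Since $1/\sqrt8-1/10>1/4$, the claim follows.

**Step 2: The probes.** The sets $S_z$ and $\Omega$ divide $\mathbb Z_m$ into four cells. Let $\chi_z(j)\in\{0,1\}^4$ indicate the cell containing $j$, and put $f_z:=\chi_zx_z$ and $f'_z:=\chi_zx'_z$.

Apply Lemma 3 with $n=m$ and $\epsilon=\sigma^5$. This is allowed because $N\ge\sigma^{-15}\log^5\delta$, and it gives $D\le C\log\log\delta$. We have $f^\sharp=(T_zx_z)_z$, where
$$T_z(j):=\big(D^{-1/2}e(\beta_{z,s}j/m)\chi_z(j)\big)_s\in\mathbb C^{4D}$$
is a unit vector. Take $A_z$ from Lemma 5 with $h=4D$, and define
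$$w(z+Nj):=A_zT_z(j).$$
Then $\|w(n)\|\le1$ and $J\le C(D+\log N)\le C\log\log\delta$.

For $\theta\in[m]$ and $r\in[N]$, direct substitution gives the Cooley–Tukey identity
$$\widehat{wx}(\theta+mr)=\frac1{\sqrt N}\sum_{z\in[N]}A_zX_\theta(z)\,e(-zr/N),\qquad X_\theta(z):=e(-z\theta/\delta)\,\widehat{T_zx_z}(\theta).$$
The vector $X_\theta$ is the image of $\widehat{f^\sharp}(\theta)$ under a unitary map that does not depend on $x$. Applying Lemma 5 for each $\theta$ and summing, we obtain
$$\Delta\le C\mathcal E.\tag{2.16}$$
With (2.8), this proves the third inequality in (2.14).

**Step 3: Most classes.** Let $\Phi,\lambda,\mathcal B,\Delta_z$ be as in (2.9) and (2.10). Put $g_z:=f'_z-\lambda f_z$, so that $\|g_z\|=\|x'_z-\lambda x_z\|$. Each of the four components of $g_z$ is supported in $\Omega$ or in $\Omega^c$, so (2.6) holds for $g_z$.

Call $z$ *good* if $\{\theta:(z,\theta)\in\mathcal B\}$ has density at most $\sigma$, and *bad* otherwise. At most $\sigma^4N$ classes are bad. By (2.6) and (2.10),
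$$\|g_z\|\le16\Delta_z\qquad\text{for good }z.\tag{2.17}$$
Taking $P$ to be the union of the good classes proves the first inequality in (2.14).

**Step 4: The remaining classes.** Put $\Psi:=\Phi-\lambda$. By (2.9), for each $z$ there is a shift $\beta_z$ with
$$\|\hat g_z-\Psi(\cdot+\beta_z)\hat f_z\|\le\Delta_z.\tag{2.18}$$
Let $t$ be the $\lceil\sigma m\rceil$-th largest of the numbers $|\Psi(\theta)|$. Then $E:=\{|\Psi|\ge t\}$ has density at least $\sigma$, while $\{|\Psi|>t\}$ has density less than $\sigma$.

At least $N/4$ classes are good and satisfy (2.15) for this $E$. For such $z$, apply (2.15) to the two components of $f_z$ supported in $S_z$. Their combined norm is at least $p\sqrt{\sigma^3m}$. With (2.17) and (2.18), this gives
$$\tfrac14\,t\,p\,\sigma^2\sqrt m\le\|\Psi(\cdot+\beta_z)\hat f_z\|\le17\Delta_z.$$
Squaring and summing over these classes, we find
$$t^2p^2\sigma^4\delta\le C\Delta^2.\tag{2.19}$$

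For a bad class, discard the frequencies where $|\Psi(\cdot+\beta_z)|>t$. Then (2.6) and (2.18) give
$$\|g_z\|\le2\Delta_z+2t\|f_z\|\le2\Delta_z+2tq\sqrt m.$$
There are at most $\sigma^4N$ bad classes, so by (2.19),
$$\sum_{z\text{ bad}}\|g_z\|^2\le8\Delta^2+8t^2q^2\sigma^4\delta\le C(q/p)^2\Delta^2.$$
Together with (2.16) and (2.17), this proves the second inequality in (2.14). $\square$

It remains to join the scan positions. This is the argument of [7], except that we compare neighboring phases only on the sets $P$, which avoids a second factor of $q/p$.

*Proof of Theorem 2.* Let the probes be the components of $w$ from Proposition 6. Every entry lies in two of the windows $I_\ell:=\ell a+[\delta]$, so $\Lambda\le\sqrt2$. Apply the proposition on each $I_\ell$ to obtain $\lambda_\ell$, $P_\ell\subset I_\ell$ and $\mathcal E_\ell$, where
$$\sum_\ell\mathcal E_\ell^2=\mathcal E^2:=\|Z(x)-Z(x')\|^2.$$
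Consecutive windows share $\delta/2$ entries, so $|P_\ell\cap P_{\ell+1}|\ge\delta/4$. The first inequality in (2.14) then gives
$$|\lambda_{\ell+1}-\lambda_\ell|\,p\sqrt\delta\le C(\mathcal E_\ell+\mathcal E_{\ell+1}).$$
By Cauchy–Schwarz, $|\lambda_\ell-\lambda_0|\le C\sqrt L\,\mathcal E/(p\sqrt\delta)$ for every $\ell\in[L]$. The second inequality in (2.14) now yields
$$\|x'-\lambda_0x\|^2\le\sum_\ell\Big(C\frac{q^2}{p^2}\mathcal E_\ell^2+2q^2\delta|\lambda_\ell-\lambda_0|^2\Big)\le C\Big(\frac{qL}p\Big)^2\mathcal E^2.$$
Since $\sum_\ell\|1_{I_\ell}x\|^2=2\|x\|^2$, and likewise for $x'$, the third inequality gives $\big|\|x\|-\|x'\|\big|\le C\mathcal E$. The theorem follows from (2.7) and $L=2d/\delta$. $\square$

## 3. Examples: Sharp Measurement Counts

We now apply these results to two acquisition models.

### 3.1. Ptychography with a Measurement Budget

Here the designer may choose the probes, their length, the scan step and the detector size, subject only to a bound on $KL$.

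**Corollary 1.** *If $KL\le\varrho d$, then $\kappa_{p,q}\ge c(\log d)^{c/\varrho}$. Hence $\kappa_{p,q}\le\kappa_0$ requires*
$$KL\ge\frac{c\,d\log\log d}{\log(2\kappa_0)}.$$
*Conversely, if $d\ge16$ is a power of two, there is a system (1.1) with $KL\le Cd\log\log d$ and $\kappa_{p,q}\le Cq/p$ for all $0<p\le q$.*

**Remark 1.** The factor $\log\log d$ is caused by the Fourier structure. Take $\delta=d/4$ and $a=\delta/2$, and use as masks the $O(\delta)$ rows of the matrix in (F1) with $h=\delta$. These satisfy the analogue of (2.14), so the proof of Theorem 2 gives a condition number $O(q/p)$ from $O(d)$ local correlation measurements. This also follows from [7].

*Proof of Corollary 1.* We first show, using a slowly varying phase as in [7], that every system (1.1) satisfies
$$\kappa_{p,q}\ge c\,\frac{qd}{p\delta}\qquad\text{if }\delta\le d/16.\tag{3.1}$$
Let $r(n):=\operatorname{dist}(n/d,\mathbb Z)$. Put $x(n):=p$ if $r(n)\in[\frac18,\frac38]$, and $x(n):=q$ otherwise. Let $\phi$ equal $0$ where $r\le\frac3{16}$, equal $\pi$ where $r\ge\frac5{16}$, and be linear in $r$ in between. Set $x':=e^{i\phi}x$.

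We have $x'=x=q$ on one arc and $x'=-x=-q$ on another, each of length at least $cd$. So $D_2(x,x')\ge cq\sqrt d$. On any window where $\phi$ is not constant, $x$ equals $p$ and $\phi$ varies by at most $8\pi\delta/d$. Removing one constant phase from each window and using Parseval's identity gives
$$\|Z(x)-Z(x')\|\le\Lambda\,p\sqrt d\cdot8\pi\delta/d.$$
This proves (3.1).

Now suppose $KL\le\varrho d$. Then $\varrho\ge1$ and $R\le2JM/a\le2\varrho$. Since $\kappa_{p,q}\ge1$, we may assume $d\ge256$. The lower bound follows from Theorem 1 if $\delta\ge\sqrt d$, and from (3.1) otherwise. For the converse, apply Theorem 2 with $\delta=d/4$, for which $KL=2Jd$. $\square$

### 3.2. Coded Diffraction Patterns

Let $w_1,\dots,w_J\in\mathbb C^d$ be masks with no support restriction, and let $Z(x):=(|\widehat{w_jx}|)_{j=1}^J$. This is (1.1) with $a=\delta=M=d$ and $L=1$, and we define $\kappa_{p,q}$ as before.

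**Corollary 2.** *Any $J$ masks have $\kappa_{p,q}\ge c(\log d)^{c/J}$. If $d\ge4$ is a power of two, there are $J\le C\log\log d$ masks with $\kappa_{p,q}\le Cq/p$ for all $0<p\le q$.*

**Remark 2.** On all of $\mathbb C^d$, a bounded condition number requires $J\ge c\log d$. Indeed, if $\Lambda=1$, two of the $d$ vectors $(w_j(n))_j$ lie within $Cd^{-1/(2J)}$ of each other, and the corresponding standard basis vectors have equally close measurements. Restricting to $\mathcal C_{p,q}$ thus reduces the required number of masks exponentially, but not to a constant.

*Proof of Corollary 2.* The proof of Theorem 1 applies unchanged with $I=[d]$ and $R=J$. The inequality $|Q|\le d/2$ used there follows from (2.3). The second statement follows from Proposition 6 and (2.7). $\square$

## 4. Discussion and Future Work

Our results are asymptotic and concern the worst case. The lower bound grows very slowly and the constants in the construction are large, so neither should be read as a prescription for a particular instrument. Theorem 2 shows that a minimizer of $\|Z(x')-\text{data}\|$ is a stable estimate of $x$, but it does not supply an efficient way to compute one.

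Three questions remain open. The first is whether a *single* probe, scanned with step $a\asymp\delta/\log\log\delta$, can match Theorem 2. Theorem 1 permits this, but our construction uses several probes at each position. The second is whether the whole tradeoff in Theorem 1 is sharp, that is, whether $R$ exposures can give a condition number $C(\log\delta)^{C/R}$ for all $R\ge C$ when $d/\delta$ and $q/p$ are bounded. Finally, our lower bound assumes that every exposure records a complete diffraction pattern. It would be interesting to know which sparse sets of detector pixels, combined with more exposures, still force a superlinear number of measurements.

## References

[1] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon. Phase retrieval with polarization. *SIAM J. Imaging Sci.*, 7, 2014.

[2] A. S. Bandeira, Y. Chen, and D. G. Mixon. Phase retrieval from power spectra of masked signals. *Inf. Inference*, 3, 2014.

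[3] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 41, 1981.

[4] J.-F. Cai, Z. Jin, T. Wu, and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.

[5] E. J. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 39, 2015.

[6] P. Chen and A. Fannjiang. Coded aperture ptychography: uniqueness and reconstruction. *Inverse Problems*, 34, 2018.

[7] C. Cheng, I. Daubechies, N. Dym, and J. Lu. Stable phase retrieval from locally stable and conditionally connected measurements. *Appl. Comput. Harmon. Anal.*, 55, 2021.

[8] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *Proc. STOC*, 2022.

[9] A. Fannjiang and P. Chen. Blind ptychography: uniqueness and ambiguities. *Inverse Problems*, 36, 2020.

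[10] O. Goldreich. A sample of samplers: a computational perspective on sampling. ECCC TR97-020, 1997.

[11] D. Gross, F. Krahmer, and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 42, 2017.

[12] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

[13] G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450, 2026.

[14] M. A. Iwen, S. Merhi, and M. Perlmutter. Lower Lipschitz bounds for phase retrieval from locally supported measurements. *Appl. Comput. Harmon. Anal.*, 47, 2019. arXiv:1806.08262.

[15] M. A. Iwen, B. Preskitt, R. Saab, and A. Viswanathan. Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization. *Appl. Comput. Harmon. Anal.*, 48, 2020.

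[16] M. A. Iwen, A. Viswanathan, and Y. Wang. Fast phase retrieval from local correlation measurements. *SIAM J. Imaging Sci.*, 9, 2016.

[17] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[18] B. Preskitt and R. Saab. Admissible measurements and robust algorithms for ptychography. *J. Fourier Anal. Appl.*, 27, 2021.

[19] M. Rudelson and R. Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. In *Proc. CISS*, 2006. arXiv:math/0602559.

[20] E. Szemerédi. On sets of integers containing no four elements in arithmetic progression. *Acta Math. Acad. Sci. Hungar.*, 20, 1969.

[21] M. Talagrand. Selecting a proportion of characters. *Israel J. Math.*, 108, 1998.

[22] Y. Xia, Z. Xu, and Z. Xu. Stability in phase retrieval: characterizing condition numbers and the optimal vector set. arXiv:2404.07515, 2024.
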